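# Uniform Convergence for Gaussian Graph Signals via Spectral Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian node features that pass through a graph filter produce dependent examples, possibly with no two of them independent. We ask whether the spectrum of their correlation is enough to control generalization. For one filter it is: every bounded class obeys its i.i.d. Gaussian complexity bound at an explicit effective sample size, with no logarithmic loss and no dependence on the feature dimension. For VC classes, we determine the worst-case gap and the minimax excess risk up to universal constants, for every correlation matrix. For a bank of $r$ filters, the spectral bound holds up to a factor logarithmic in $r$ and the sample size. Some dependence on $r$ is necessary: a class of VC dimension two can overfit completely although the covariance has norm at most three.

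## 1 Introduction

Examples collected on a graph are rarely independent. A basic model of their dependence is a Gaussian signal: independent features are mixed by a graph filter, and each node forms its example from its own row of the result. This covers Gaussian Markov random fields, Gaussian network autoregressions, and linear graph convolutions of Gaussian inputs.

General theories of learning from dependent data fit this model poorly. They measure dependence by independence or by total variation distance. A nonzero Gaussian partial correlation already has Dobrushin influence one, and any nonzero correlation becomes detectable when there are enough channels. Yet for a *single* bounded function the situation is simple. If the correlation matrix has norm $\lambda$, the function concentrates as it would on $n/\lambda$ independent examples (Chen et al., 2015). This leaves the following question.

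> Does a bound on the spectrum also give uniform convergence over a VC class, or over a class of small Gaussian complexity, at the i.i.d. rate?

This is the Gaussian counterpart of a question that Dagan et al. (2019) asked about Dobrushin's condition. To our knowledge it has been open, although we have not seen it stated as a conjecture.

We start from an idea of Martirosyan et al. (2026). They use the rotation invariance of Gaussian vectors to move a complexity calculation to the graph Fourier domain, where a filter acts on each frequency separately. We apply this invariance to the data themselves. By splitting the power at each frequency, we couple the dependent sample to an independent one without changing the conditional law of any node. This gives the following results.

- Every class satisfies a dimension-free Gaussian complexity bound at an effective sample size of at least $n/\lambda$ (Theorem 1).
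- For every correlation matrix, one concave program gives the worst-case gap of VC classes, in all moments (Theorem 2).
- A reweighted empirical risk minimizer is minimax optimal (Theorem 3).
- For filter banks, which include all jointly Gaussian samples, a logarithmic factor suffices (Theorem 4). Without a factor that grows with the bank, the answer to the question is negative (Theorem 5).

## 2 Related Work

**Mixing, Influences, and Dependency Graphs.** Yu (1994) proved uniform convergence rates under $\beta$-mixing. Adams and Nobel (2010) showed that ergodicity suffices for convergence, without a rate. Dagan et al. (2019) obtained Gaussian complexity bounds under small log-influences, and a recent paper treats Dobrushin's condition itself (arXiv:2612.24970). Other bounds use colorings of a dependency graph (Janson, 2004; Ralaivola et al., 2010), decay of dependence with graph distance (Abélès et al., 2024), or a spatial correlation range (Young, 2026). We make none of these assumptions. Our reweighting is a spectral analogue of the fractional matching weights of Wang et al. (2017).

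**Gaussian Data.** Empirical processes of stationary Gaussian sequences have a classical limit theory (Dehling and Taqqu, 1989; Arcones, 1994). Azriel and Schwartzman (2015) and Delattre and Roquain (2016) allow general correlation matrices, for the distribution function of scalar observations. The inequality of Chen et al. (2015) handles finite classes through a union bound. Theorem 5 shows that, under their hypothesis alone, log-cardinality cannot be replaced by VC dimension.

**Spectral Tools.** Lemma 3 is a weighted, randomized form of restricted invertibility (Bourgain and Tzafriri, 1987). Its proof adapts the barriers of Spielman and Srivastava (2012) and the online version of barrier arguments due to Cohen et al. (2016). Related partition theorems follow from the solution of the Kadison–Singer problem (Bownik et al., 2015). Removing a white component to obtain conditional independence is a known device (Bauerschmidt and Bodineau, 2019). Theorem 4 combines transductive sampling (El-Yaniv and Pechyony, 2009) with conditioning on random coordinates (Montanari, 2008; Raghavendra and Tan, 2012).

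## 3 Preliminaries

**Notation and Problem Setup.** The letters $c,C$ denote positive universal constants. Let $\mathcal F$ be a countable class of measurable functions from an example space to $[0,1]$, such as the losses of a hypothesis class. For a signed measure $\nu$, put $\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\nu(f)|$. Node $i\in[n]$ carries an example $s_i$ with law $\mu_i$. For $a\in\mathbb R^n$, define

$$
T_a=\Big\|\sum_i a_i(\delta_{s_i}-\mu_i)\Big\|_{\mathcal F}.
$$

The *generalization gap* $\Delta$ is $T_a$ with all $a_i=1/n$. Moment bounds give tail bounds, since $\Pr(\Delta>e\|\Delta\|_{L_q})\le e^{-q}$. We write $|a|_0$ for the number of nonzero entries of $a$.

**Gaussian Complexity.** With $g_i$ independent standard Gaussians, let

$$
W(a)=\sup_{x_1,x_2,\dots}\mathbb E\Big\|\sum_i a_ig_i\delta_{x_i}\Big\|_{\mathcal F}.
$$

The worst-case Gaussian complexity $\mathcal G_k$ is the value of $W$ at $k$ coefficients equal to $1/k$. For a Boolean class of VC dimension at most $d$, where $d\ge1$, we have $\mathcal G_k\le C\sqrt{d/k}$ (Vershynin, 2018, Section 8.3).

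If the examples are *independent*, symmetrization and the bounded differences inequality give, for $q\ge1$,

$$
\mathbb E T_a\le\sqrt{2\pi}\,\mathbb E\Big\|\sum_i a_ig_i\delta_{s_i}\Big\|_{\mathcal F},
\qquad
\|T_a\|_{L_q}\le C\big(W(a)+\sqrt q\,\|a\|_2\big).
\tag{1}
$$

**Lemma 1 (Unequal Weights).** For every integer $k\ge1$,

$$
W(a)\le\big(1+|a|_0/k+k\|a\|_2^2\big)\,\mathcal G_k .
$$

For a Boolean class of VC dimension at most $d$, $W(a)\le C\sqrt d\,\|a\|_2$.

## 4 A Common Framework for Gaussian Graph Signals

**Definition 1 (Filtered Sample).** Let $V\in\mathbb R^{n\times N}$ have unit rows $v_i$, and let $X\in\mathbb R^{N\times p}$ have independent standard Gaussian entries. A filtered sample is

$$
s_i=\phi_i(z_i),\qquad z_i=X^\top v_i\in\mathbb R^p,
$$

where the $\phi_i$ are arbitrary measurable maps. Its correlation matrix is $\Sigma=VV^\top$.

The maps absorb means, scales and nonlinear feature transformations. They also produce the labels, which may depend on channels hidden from the learner.

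**Definition 2 (Spectral Quantities).** A vector $w\ge0$ is *admissible* if $\sum_iw_iv_iv_i^\top\preceq I$. With maxima over admissible $w$, set

$$
n_{\rm eff}=\max_w\frac{n^2}{\sum_i w_i^{-1}},\qquad \kappa=\max_w\sum_iw_i .
$$

For $t>0$, set

$$
\Psi(t)=\max_{M\succeq0,\ \operatorname{tr}M\le t}\ \frac1n\sum_i\min\Big\{1,\sqrt{v_i^\top Mv_i}\Big\}.
$$

All three depend only on $\Sigma$ and can be computed by convex optimization. The weights $w_i=1/\|\Sigma\|$ and $w_i=1/\sum_j|\Sigma_{ij}|$ are admissible. Hence

$$
n\ge\kappa\ge n_{\rm eff}\ge\max\Big\{\frac n{\|\Sigma\|},\frac{n^2}{\sum_{ij}|\Sigma_{ij}|}\Big\}.
$$

Cauchy–Schwarz gives $\Psi(t)\le\sqrt{t/n_{\rm eff}}$.

**Definition 3 (Filter Bank).** A bank of size $r$ and norm at most $\lambda$ consists of matrices $B_i\in\mathbb R^{r\times N}$ with $B_iB_i^\top=I_r$ and $\sum_iB_i^\top B_i\preceq\lambda I$. Its sample is $s_i=\phi_i(B_iX)$.

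The case $r=1$ is Definition 1. The case $p=1$ covers all jointly Gaussian vectors after whitening at each node, and $\lambda$ then bounds the norm of their joint covariance.

## 5 Main Results: Generalization under Gaussian Dependence

### 5.1 Splitting the Spectrum

Consider a set $S$ of nodes whose correlation matrix has all eigenvalues in $[\frac12,\frac32]$. Removing power $\frac12$ from every frequency leaves a signal $H$. Adding white noise to $H$ restores the sample, while filling every frequency up to power one produces an independent sample. Given $H$, a single node cannot tell the two operations apart.

**Lemma 2 (Spectral Splitting).** Suppose $\frac12I\preceq\Sigma_{SS}\preceq\frac32I$ and $a$ is supported on $S$. Let $\tilde s_i\sim\mu_i$ be independent. Then

$$
\|T_a\|_{L_q}\le C\big(W(a)+\sqrt q\,\|a\|_2\big),
$$

$$
\mathbb ET_a\le\sqrt{2\pi}\;\mathbb E\Big[\Big\|\sum_i a_ig_i\delta_{s_i}\Big\|_{\mathcal F}+\Big\|\sum_i a_ig_i\delta_{\tilde s_i}\Big\|_{\mathcal F}\Big].
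$$

To use this for an arbitrary $\Sigma$, we cover the nodes fractionally by such sets.

**Lemma 3 (Well-Conditioned Random Subsets).** Let $w$ be admissible. Let $S_0$ contain each node $i$ independently with probability $w_i/1000$. There is a random $S\subseteq S_0$ that always satisfies $\frac12I\preceq\Sigma_{SS}\preceq\frac32I$, and for which $\Pr(i\in S)\ge w_i/2000$ for every $i$.

### 5.2 A Bound for Every Class

**Theorem 1 (Dimension-Free Generalization).** For every filtered sample, every $\mathcal F$ and every $q\ge1$,

$$
\|\Delta\|_{L_q}\le C\Big(\mathcal G_k+\sqrt{q/k}\Big),\qquad k=\lceil n_{\rm eff}\rceil .
$$

There is also a distribution-dependent bound. Let $S_1$ contain each node independently with probability $1/\|\Sigma\|$, and let $\tilde s_i\sim\mu_i$ be independent. Then

$$
\mathbb E\Delta\le\frac{C\|\Sigma\|}{n}\,\mathbb E\Big[\Big\|\sum_{i\in S_1}g_i\delta_{s_i}\Big\|_{\mathcal F}+\Big\|\sum_{i\in S_1}g_i\delta_{\tilde s_i}\Big\|_{\mathcal F}\Big].
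$$

No smoothness of the maps or the class is needed. Thus worst-case i.i.d. Gaussian complexity bounds, including norm-based bounds for neural networks, transfer to filtered samples.

### 5.3 Sharp Rates for VC Classes

**Theorem 2 (Worst-Case Gap).** For every correlation matrix $\Sigma$, every integer $d\ge1$ and every $q\ge1$,

$$
c\,\Psi(d+q)\le\sup\|\Delta\|_{L_q}\le C\,\Psi(d+q).
$$

The supremum is over $p$, the maps $\phi_i$, and Boolean classes of VC dimension at most $d$. The lower bound holds for $2^d$ decision stumps on identically distributed examples.

Choosing $M$ to project onto a top eigenvector of $V^\top V$ shows that $\Psi(1)\ge\|\Sigma\|/n$. So for fixed $d$, the worst-case expected gap tends to zero **if and only if** $\|\Sigma\|=o(n)$.

A learner who knows $\Sigma$ can do better by reweighting the nodes.

**Theorem 3 (Minimax Learning).** Consider filtered samples with correlation $\Sigma$ whose labeled examples are identically distributed. Let $w$ attain $\kappa$. For every countable class of binary classifiers of VC dimension at most $d$, minimizing the $w$-weighted training error gives excess risk at most

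$$
C\sqrt{\frac{d+\log(1/\delta)}{\kappa}}
$$

with probability at least $1-\delta$.

Conversely, for every $\Sigma$ and $d\ge2$, there is such a class for which every learner has expected excess risk at least $c\min\{1,\sqrt{d/\kappa}\}$ on some such sample. This includes improper learners.

### 5.4 Filter Banks

**Theorem 4 (Filter Banks).** For a bank of size $r$ and norm at most $\lambda$, every $p$ and every $\mathcal F$,

$$
\mathbb E\Delta\le C\log(2rk)\,\mathcal G_k,\qquad k=\lceil n/\lambda\rceil .
$$

It is natural to expect that Theorem 1 extends to banks with no loss. It does not.

**Theorem 5 (The Spectrum Alone Is Not Enough).** For every $n\ge3$ and $\epsilon\in(0,1)$, there are a bank with $p=1$, $r=n^n$ and norm at most $2+\epsilon$, maps $\phi_i$, and a countable Boolean class of VC dimension at most two such that

$$
\Pr(\Delta\ge1-\epsilon)\ge1-\epsilon .
$$

In this example $\mathcal G_k\le C/\sqrt n$. The factor $\log(2rk)$ therefore cannot be replaced by anything smaller than order $\sqrt{\log r/\log\log r}$.

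## 6 Design Implications: Filters and Sample Size

Let $\hat A$ be a normalized adjacency matrix with eigenvalues $\omega_1,\dots,\omega_n$. In the first three paragraphs we assume that the graph is walk-regular, so every polynomial in $\hat A$ has constant diagonal. Vertex-transitive graphs have this property.

**One filter.** For features $h(\hat A)X$, normalized to unit variance,

$$
n_{\rm eff}=\kappa=\frac{\sum_jh(\omega_j)^2}{\max_jh(\omega_j)^2},\qquad \Psi(t)=\min\Big\{1,\sqrt{t/n_{\rm eff}}\Big\}.
$$

Indeed, the displayed ratio equals $n/\|\Sigma\|$. Let $\Pi$ project onto the frequencies where $h^2$ is largest. Then $M=t\Pi/\operatorname{tr}\Pi$ satisfies $v_i^\top Mv_i=t\|\Sigma\|/n$ for all $i$. This gives the formula for $\Psi$, and also $\sum_iw_i\le n/\|\Sigma\|$ for admissible $w$. Thus the effective sample size is the stable rank of the filter.

**Oversmoothing.** After $L$ rounds of averaging, $n_{\rm eff}=\operatorname{tr}\hat A^{2L}$. On a torus of fixed dimension $D$ and side greater than $2L$, this is of order $n/L^{D/2}$. The dependency graph contains cliques of order $L^D$, so coloring bounds certify at most order $n/L^D$ examples.

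**Learned polynomial filters.** Suppose each node receives its rows of $P_0(\hat A)X,\dots,P_K(\hat A)X$. Let $V_P=(P_l(\omega_j))_{j,l}$ be the generalized Vandermonde matrix of Martirosyan et al. (2026), assumed to have full column rank.

The covariance at every node is $V_P^\top V_P/n$. After whitening, $\sum_iB_i^\top B_i$ is diagonal in the Fourier basis, with entries $n$ times the leverage scores of $V_P$. Theorem 4 therefore applies with $r=K+1$ and with $n/\lambda$ equal to the reciprocal of the largest leverage score. It covers any class of readouts, including those that learn the filter coefficients.

**Reweighting.** Suppose $m\le n/2$ nodes are copies of each other and the rest are independent. Then $\Psi(t)\asymp\min\{1,m/n+\sqrt{t/n}\}$, whereas $\kappa=n-m+1$. Reweighting removes the term $m/n$.

## 7 Limitations

The sources must be Gaussian, and nonlinearities must come after all mixing between nodes. The lower bounds in Theorems 2 and 3 are worst-case over classes and over node-dependent maps. A particular class, or a map shared by all nodes, may do better. For banks, we show that the overhead lies between $c\sqrt{\log r/\log\log r}$ and $C\log(2rk)$, but we do not determine its exact order.

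## 8 Conclusions

For one Gaussian graph filter, the correlation matrix determines both the worst-case VC generalization gap and the minimax learning rate, in every feature dimension. For general jointly Gaussian data, a spectral bound still gives uniform convergence up to a logarithmic factor, and some dependence on dimension is unavoidable.

## References

- Abélès, B., Clerico, E., and Neu, G. (2024). Online-to-PAC generalization bounds under graph-mixing dependencies. arXiv:2410.08977.
- Adams, T. and Nobel, A. (2010). Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling. *Ann. Probab.* 38.
- Arcones, M. (1994). Limit theorems for nonlinear functionals of a stationary Gaussian sequence of vectors. *Ann. Probab.* 22.
- Azriel, D. and Schwartzman, A. (2015). The empirical distribution of a large number of correlated normal variables. *JASA* 110.
- Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.
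- Bourgain, J. and Tzafriri, L. (1987). Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57.
- Bownik, M., Casazza, P., Marcus, A., and Speegle, D. (2015). Improved bounds in Weaver and Feichtinger conjectures. arXiv:1508.07353.
- Chen, W.-K., Dafnis, N., and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- Cohen, M., Musco, C., and Pachocki, J. (2016). Online row sampling. *APPROX/RANDOM*.
- Dagan, Y., Daskalakis, C., Dikkala, N., and Jayanti, S. (2019). Learning from weakly dependent data under Dobrushin's condition. *COLT*.
- Dehling, H. and Taqqu, M. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. *Ann. Statist.* 17.
- Delattre, S. and Roquain, E. (2016). On empirical distribution function of high-dimensional Gaussian vector components with an application to multiple testing. *Bernoulli* 22.
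- El-Yaniv, R. and Pechyony, D. (2009). Transductive Rademacher complexity and its applications. *JAIR* 35.
- Janson, S. (2004). Large deviations for sums of partly dependent random variables. *Random Struct. Algorithms* 24.
- Martirosyan, V., Malitesta, D., Talbot, H., Giraldo, J., and Malliaros, F. (2026). Generalization bounds for spectral GNNs via Fourier domain analysis. *AISTATS*.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Ralaivola, L., Szafranski, M., and Stempfel, G. (2010). Chromatic PAC-Bayes bounds for non-IID data. *JMLR* 11.
- Spielman, D. and Srivastava, N. (2012). An elementary proof of the restricted invertibility theorem. *Israel J. Math.* 190.
- *Uniform convergence and optimal agnostic learning under Dobrushin dependence* (2026). arXiv:2612.24970.
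- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
- Wang, Y., Guo, Z.-C., and Ramon, J. (2017). Learning from networked examples. *ALT*.
- Young, R. (2026). How many independent samples does a satellite image contain? arXiv:2610.08227.
- Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Ann. Probab.* 22.

# Supplementary Materials

Appendices A–C prove the three lemmas, and Appendices D–H prove the five theorems in order.

## A Proof of Lemma 1 (Unequal Weights)

For fixed points $x_i$, the quantity $\mathbb E\|\sum_i a_ig_i\delta_{x_i}\|_{\mathcal F}$ is nondecreasing in each $|a_i|$. Indeed, increasing $|a_i|$ amounts to adding an independent centered Gaussian term, and Jensen's inequality applies.

Put $G(m)=m\mathcal G_m$ and $G(0)=0$. This function is nondecreasing and subadditive, so $G(m)\le(1+m/k)G(k)$.

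Fix $b>0$ and let $m_i=\lceil a_i^2/b^2\rceil$. Increase $|a_i|$ to $b\sqrt{m_i}$. The variable $\sqrt{m_i}\,g_i$ has the law of a sum of $m_i$ independent standard Gaussians. Repeating $x_i$ that many times gives

$$
W(a)\le b\,G\Big(\sum_im_i\Big),\qquad\sum_im_i\le|a|_0+\|a\|_2^2/b^2 .
$$

Taking $b=1/k$ proves the first claim. For the second, use $G(m)\le C\sqrt{dm}$ and let $b\to0$. ∎

## B Proof of Lemma 2 (Spectral Splitting)

Write $\Sigma_{SS}=U\Lambda U^\top$. With independent standard Gaussian matrices $X_1,X_2,X_3\in\mathbb R^{|S|\times p}$, define

$$
H=U(\Lambda-\tfrac12I)^{1/2}X_1,\qquad Z=H+\tfrac1{\sqrt2}X_2,\qquad \tilde Z=H+U(\tfrac32I-\Lambda)^{1/2}X_3 .
$$

The columns of $Z$ are independent with covariance $\Sigma_{SS}$, so we may take its rows to be the $z_i$. The columns of $\tilde Z$ are independent with covariance $UU^\top=I$. Hence the examples $\tilde s_i=\phi_i(\tilde z_i)$ are independent with laws $\mu_i$.

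Condition on $H$, and denote its rows by $h_i$. The rows $z_i$ are then independent with laws $N(h_i,\frac12I_p)$. Each row $\tilde z_i$ has conditional law

$$
N\big(h_i,(\tfrac32-\Sigma_{ii})I_p\big)=N(h_i,\tfrac12I_p).
$$

So $s_i$ and $\tilde s_i$ have the same conditional law $\nu_i$, and

$$
\sum_ia_i(\delta_{s_i}-\mu_i)=\sum_ia_i(\delta_{s_i}-\nu_i)+\mathbb E\Big[\sum_ia_i(\delta_{\tilde s_i}-\mu_i)\,\Big|\,H\Big].
$$

For the first term, apply (1) conditionally on $H$. For the second, apply conditional Jensen and then (1) to the independent examples $\tilde s_i$. This proves both inequalities. ∎

## C Proof of Lemma 3 (Well-Conditioned Random Subsets)

Put $\pi_i=w_i/1000$. Admissibility gives $w_i\le1$.

**The procedure.** Start with $S=\emptyset$, $\Gamma^+=\frac54I$ and $\Gamma^-=\frac34I$. Let $V_S$ be the matrix with rows $v_j$, $j\in S$. Process $i=1,\dots,n$ in order. At step $i$, set

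$$
R^\pm=(\Gamma^\pm-V_S^\top V_S)^{-1},\qquad\ell^\pm=v_i^\top R^\pm v_i .
$$

Call $i$ *eligible* if $\ell^+\le0.9$ and $\ell^-\ge1.1$. There are three cases.

- If $i$ is not eligible, change nothing.
- If $i$ is eligible and $i\in S_0$, add it to $S$.
- If $i$ is eligible and $i\notin S_0$, replace $\Gamma^\pm$ by $\Gamma^\pm\pm20\pi_iv_iv_i^\top$.

By admissibility, at all times

$$
1.25I\preceq\Gamma^+\preceq1.27I,\qquad0.73I\preceq\Gamma^-\preceq0.75I .
$$

**An invariant.** We claim that

$$
\Xi^\pm:=\pm\big(I-V_S(\Gamma^\pm)^{-1}V_S^\top\big)\succ0
$$

throughout. This is vacuous initially. Whenever it holds, the Woodbury identity shows that $R^\pm$ exists and

$$
\pm R^\pm=\pm(\Gamma^\pm)^{-1}+(\Gamma^\pm)^{-1}V_S^\top(\Xi^\pm)^{-1}V_S(\Gamma^\pm)^{-1}.
\tag{2}
$$

A barrier update can only increase $\Xi^\pm$. Adding $i$ to $S$ appends a row and a column to $\Xi^\pm$. By (2), the new Schur complement is $\pm(1-\ell^\pm)\ge0.1$. The invariant is therefore preserved.

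It implies $0.73I\preceq\Sigma_{SS}\preceq1.27I$. Also, (2) gives

$$
\ell^+\ge1/1.27,\qquad\ell^-\le1/0.73 .
\tag{3}
$$

**A supermartingale.** At an eligible step, the Sherman–Morrison formula shows that $\pm R^\pm$ changes by a multiple of the positive semidefinite matrix $R^\pm v_iv_i^\top R^\pm$. The multiple is

$$
\frac1{\pm(1-\ell^\pm)}\le10\quad\text{if }i\in S_0,
\qquad
\frac{-20\pi_i}{1\pm20\pi_i\ell^\pm}\le\frac{-20\pi_i}{1.02}\quad\text{otherwise.}
$$

The last denominator lies in $(0,1.02]$, by eligibility and (3). The event $i\in S_0$ is independent of the earlier steps, so the expected multiple is at most

$$
10\pi_i-(1-\pi_i)\frac{20\pi_i}{1.02}\le0 .
$$

Hence $\mathbb ER^+\preceq\frac45I$ and $\mathbb ER^-\succeq\frac43I$ at every step.

**Inclusion probabilities.** Markov's inequality and (3) give

$$
\Pr(\ell^+>0.9)\le\frac{0.8-1/1.27}{0.9-1/1.27}<\frac14,
\qquad
\Pr(\ell^-<1.1)\le\frac{1/0.73-4/3}{1/0.73-1.1}<\frac14 .
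$$

Each node is thus eligible with probability at least $\frac12$, and $\Pr(i\in S)\ge\pi_i/2$. ∎

## D Proof of Theorem 1

**A weighted bound.** Let $w$ be admissible, and let $a$ vanish wherever $w$ does. Draw $S$ from Lemma 3, independently of the data. Define

$$
b_i=\frac{a_i\mathbf 1\{i\in S\}}{\Pr(i\in S)},
$$

with $b_i=0$ when $w_i=0$. Sums involving $1/w_i$ below run over the support of $w$. We have

$$
\mathbb E_Sb=a,\qquad\mathbb E_S|b|_0\le\sum_iw_i,\qquad\mathbb E_S\|b\|_2^2\le2000\sum_i\frac{a_i^2}{w_i}.
$$

By convexity, $T_a\le\mathbb E_ST_b$ for every realization of the data. Minkowski's inequality and Lemma 2 give

$$
\|T_a\|_{L_q}\le C\,\mathbb E_S\big[W(b)+\sqrt q\,\|b\|_2\big].
\tag{4}
$$

For a Boolean class of VC dimension at most $d$, Lemma 1 then yields

$$
\|T_a\|_{L_q}\le C\Big((d+q)\sum_i\frac{a_i^2}{w_i}\Big)^{1/2}.
\tag{5}
$$

**The first claim.** Let $w^0$ attain $n_{\rm eff}$, and define $w$ by $1/w_i=1/w_i^0+n/n_{\rm eff}$. This vector is admissible, and

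$$
\sum_iw_i\le n_{\rm eff},\qquad\sum_iw_i^{-1}=2n^2/n_{\rm eff}.
$$

Take $a_i=1/n$. Since $n_{\rm eff}\le k\le2n_{\rm eff}$, we get $\mathbb E_S|b|_0\le k$ and $\mathbb E_S\|b\|_2^2\le C/k$. Lemma 1 gives $\mathbb E_SW(b)\le C\mathcal G_k$, and (4) completes the proof.

**The second claim.** Take $w_i=1/\|\Sigma\|$ and $a_i=1/n$. We may couple the sets so that $S\subseteq S_0\subseteq S_1$, and then

$$
0\le b_i\le\frac{2000\|\Sigma\|}{n}\mathbf 1\{i\in S_1\}.
$$

Apply the second inequality of Lemma 2 to $T_b$, and use the monotonicity in the coefficients noted in Appendix A. ∎

## E Proof of Theorem 2

Write $t=d+q$.

**Upper bound.** For $x\ge0$,

$$
\min\{1,\sqrt x\}=\inf_{y\ge0}\{xy+\psi(y)\},\qquad
\psi(y)=\begin{cases}1-y,&y\le\frac12,\\[2pt] 1/(4y),&y\ge\frac12.\end{cases}
$$

The function $\psi$ is convex, and the feasible set for $M$ is compact and convex. The minimax theorem therefore gives

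$$
n\Psi(t)=\inf_{y\in[0,\infty)^n}\Big\{t\Big\|\sum_iy_iv_iv_i^\top\Big\|+\sum_i\psi(y_i)\Big\}.
$$

Choose $y$ with objective value $t\alpha+\beta\le2n\Psi(t)$, where $\alpha$ is the norm and $\beta$ is the last sum. Let $E=\{i:y_i\ge\frac12\}$.

There are at most $2\beta$ nodes outside $E$, and each contributes at most one to $n\Delta$. The weights $w_i=y_i/\alpha$ on $E$, extended by zero, are admissible and satisfy $\sum_{i\in E}w_i^{-1}\le4\alpha\beta$. Applying (5) with $a=\mathbf 1_E$ gives

$$
n\|\Delta\|_{L_q}\le2\beta+C\sqrt{t\alpha\beta}\le C'(t\alpha+\beta)\le2C'n\Psi(t).
$$

**Lower bound.** Let $M$ attain $\Psi(t)$ with $\operatorname{tr}M=t$. Let $e_i$ be a unit vector in the direction of $M^{1/2}v_i$, chosen arbitrarily if that vector is zero. Put $m=2^d$, and let $X$ consist of $m$ blocks $X^{(l)}\in\mathbb R^{N\times N}$. Define

$$
s_i=\big(v_i^\top X^{(l)}e_i\big)_{l\le m}.
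$$

This is a function of $z_i$, and it has law $N(0,I_m)$. The class $\{s\mapsto\mathbf 1\{s_l>0\}:l\le m\}$ has $2^d$ members, so its VC dimension is at most $d$.

The variables $Y_l=\langle X^{(l)},M^{1/2}\rangle/\sqrt t$ are independent standard Gaussians. Given $Y$, the coordinate $s_{il}$ has law

$$
N(\rho_iY_l,\,1-\rho_i^2),\qquad\rho_i=\sqrt{v_i^\top Mv_i/t}.
$$

Hence $\Pr(s_{il}>0\mid Y)-\frac12$ has the sign of $Y_l$ or is zero. With $\Phi$ the standard normal distribution function, its absolute value is at least

$$
\Phi(\rho_i|Y_l|)-\tfrac12\ge\tfrac13\min\{1,\rho_i|Y_l|\}.
$$

Choose the stump for which $|Y_l|$ takes its maximum value $Y^*$. Then

$$
\mathbb E[\Delta\mid Y]\ge\tfrac13\min\{1,Y^*/\sqrt t\}\,\Psi(t).
$$

If $d\ge q$, use $\Pr(Y^*\ge c\sqrt d)\ge\frac12$. If $q>d$, use $\Pr(Y^*\ge\sqrt q)\ge e^{-Cq}$. In both cases $\|\min\{1,Y^*/\sqrt t\}\|_{L_q}\ge c$. Conditional Jensen finishes the proof. ∎

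## F Proof of Theorem 3

**Upper bound.** Put $a=w/\kappa$. Then $\sum_ia_i=1$ and $\sum_ia_i^2/w_i=1/\kappa$. The excess risk of the weighted minimizer is at most $2T_a$ for the loss class, which has VC dimension at most $d$. Apply (5) with $q=\max\{1,\log(1/\delta)\}$.

**Lower bound.** Semidefinite duality, which applies because small positive weights are strictly feasible, gives

$$
\kappa=\min\{\operatorname{tr}M:M\succeq0,\ v_i^\top Mv_i\ge1\text{ for all }i\}.
$$

For an optimal $M$, let $\Theta=[M^{1/2},0]\in\mathbb R^{N\times(N+1)}$. Then $\|\Theta\|_F^2=\kappa$ and $\|\Theta^\top v_i\|_2\ge1$. We can therefore choose unit vectors $e_i$ with $v_i^\top\Theta e_i=1$.

Put $m=2^d$ and $\epsilon=\min\{1,\sqrt{d/(3\kappa)}\}$. Let $X$ consist of $m$ blocks $X^{(j)}\in\mathbb R^{N\times(N+1)}$ and one further column $x^{(0)}$. Under hypothesis $l\in[m]$, define labels and features by

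$$
y_i=\operatorname{sign}(v_i^\top x^{(0)}),\qquad
x_{ij}=y_i\operatorname{sign}\big(v_i^\top X^{(j)}e_i+\epsilon\mathbf 1\{j=l\}\big).
$$

These examples are identically distributed. The feature vector is uniform on $\{\pm1\}^m$, and $\mathbb E[y\mid x]=\beta x_l$, where $\beta=2\Phi(\epsilon)-1\ge\frac23\epsilon$.

Take the class of $m$ coordinate classifiers. Any classifier $h$ has excess risk $\frac\beta2(1-\hat h_l)$, where $\hat h_l=\mathbb E[h(x)x_l]$. Bessel's inequality gives $\sum_l\hat h_l^2\le1$, so at most one $\hat h_l$ exceeds $\frac34$. A learner with excess risk below $\beta/8$ thus identifies $l$.

The sample under hypothesis $l$ is a fixed function of $X$ after shifting block $l$ by $\epsilon\Theta$. Its Kullback–Leibler divergence from the unshifted sample is therefore at most $\epsilon^2\kappa/2\le d/6$. By Fano's inequality, the average probability of identifying $l$ is at most

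$$
\frac{d/6+\log2}{d\log2}\le\frac34 .
$$

For some $l$, the expected excess risk is at least $\beta/32$. ∎

## G Proof of Theorem 4

We use that $\sup_{f,s}f(s)=\sqrt{\pi/2}\,\mathcal G_1\le Ck\mathcal G_k$. This proves the theorem when $n<2\lambda$, since then $k\le2$. Otherwise, put $m=\lfloor n/(2\lambda)\rfloor$. Then $m\le k\le6m$, so $\mathcal G_m\le6\mathcal G_k$.

A *state* is a family $A=(A_i)$ of $r\times N$ matrices with $A_iA_i^\top\preceq I$ and $\sum_iA_i^\top A_i\preceq\lambda I$. Let $\nu_i^A$ be the conditional law, given $X$, of

$$
\phi_i\big(A_iX+(I-A_iA_i^\top)^{1/2}X'\big),
$$

where $X'$ is an independent standard Gaussian matrix. Its mean is $\mu_i$. Define

$$
\bar\nu=\frac1n\sum_i\nu_i^A,\qquad
e(A)=\mathbb E\Big\|\bar\nu-\frac1n\sum_i\mu_i\Big\|_{\mathcal F},\qquad
\tau(A)=\frac1n\sum_i\|A_i\|_F^2 .
$$

The initial state $B$ has $e(B)=\mathbb E\Delta$ and $\tau(B)=r$.

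**One sampling step.** Draw $J_1,\dots,J_m$ independently and uniformly from $[n]$. With fresh standard Gaussian matrices $X'_t$, observe

$$
O_t=A_{J_t}X+(I-A_{J_t}A_{J_t}^\top)^{1/2}X'_t .
$$

Given $X$, the examples $\phi_{J_t}(O_t)$ are i.i.d. with law $\bar\nu$. By (1), their empirical measure $\hat\nu$ satisfies $\mathbb E\|\hat\nu-\bar\nu\|_{\mathcal F}\le\sqrt{2\pi}\,\mathcal G_m$.

Let $\bar\nu'=\mathbb E[\bar\nu\mid J,O]$. Since $\hat\nu$ is a function of $(J,O)$, Jensen's inequality gives the same bound for $\hat\nu-\bar\nu'$. Hence

$$
\mathbb E\|\bar\nu-\bar\nu'\|_{\mathcal F}\le C\mathcal G_k .
$$

Given $(J,O)$, the columns of $X$ are independent Gaussians with a common covariance $I-Q$. Here $0\preceq Q\preceq I$ depends only on $J$. Given $J$, the posterior mean $\hat X$ has the law of $Q^{1/2}X$. The $i$-th summand of $\bar\nu'$ is the conditional law of

$$
\phi_i\big(A_i\hat X+(I-A_iQA_i^\top)^{1/2}X'\big).
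$$

The family $AQ^{1/2}=(A_iQ^{1/2})$ is again a state, and we obtain

$$
e(A)\le C\mathcal G_k+\mathbb E_J\,e(AQ^{1/2}).
\tag{6}
$$

**The potential halves.** By a singular value decomposition, a column of $O_t$ is equivalent to scalar observations $\sigma\langle u,x\rangle+\sqrt{1-\sigma^2}\,\zeta$ of the corresponding column $x$ of $X$. Here $u$ is a unit vector, the noises $\zeta$ are independent standard Gaussians, and the values $\sigma^2$ sum to $\|A_{J_t}\|_F^2$.

Suppose the current posterior covariance is $P\preceq I$, and put $\gamma=u^\top Pu\le1$. One such observation reduces $\operatorname{tr}P$ by

$$
\frac{\sigma^2\|Pu\|_2^2}{\sigma^2\gamma+1-\sigma^2}\le\frac{\sigma^2\gamma}{\sigma^2\gamma+1-\sigma^2}\le\sigma^2 .
$$

If the denominator vanishes, the reduction is zero. Thus $\operatorname{tr}Q\le\sum_t\|A_{J_t}\|_F^2$, and

$$
\mathbb E_J\,\tau(AQ^{1/2})\le\frac\lambda n\,\mathbb E_J\operatorname{tr}Q\le\frac{\lambda m}n\tau(A)\le\frac{\tau(A)}2 .
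\tag{7}
$$

**Stopping.** Suppose $\|A_i\|_F^2\le1/k$. Stack $k$ copies of $A_i$ into a matrix $\mathbf A$, so that $\mathbf A\mathbf A^\top\preceq I$. The $k$ blocks of

$$
\mathbf AX+(I-\mathbf A\mathbf A^\top)^{1/2}X'
$$

are independent standard Gaussian matrices. Given $X$, the image of each block under $\phi_i$ has law $\nu_i^A$. Therefore $\nu_i^A$ is a conditional expectation of the empirical measure of $k$ i.i.d. draws from $\mu_i$. By (1) and Jensen, $\mathbb E\|\nu_i^A-\mu_i\|_{\mathcal F}\le C\mathcal G_k$.

The remaining nodes form a fraction at most $k\tau(A)$, and each contributes at most $Ck\mathcal G_k$. Hence

$$
e(A)\le C\big(1+k^2\tau(A)\big)\mathcal G_k .
\tag{8}
$$

Starting from $B$, apply (6) a total of $\lceil\log_2(rk^2)\rceil$ times. By (7), the final state has $\mathbb E\tau\le k^{-2}$. Inequality (8) completes the proof. ∎

## H Proof of Theorem 5

We construct weakly correlated nodes such that any two of them determine all earlier nodes.

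**The Gaussian vectors.** Set $m_1=0$ and $m_{i+1}=m_i+1+(n-i)m_i$, so that $m_{n+1}\le n^n$. For each $i$, introduce a block of independent standard Gaussians

$$
y_i=\big(c_i,(a_{ij})_{i<j\le n}\big),\qquad c_i\in\mathbb R,\quad a_{ij}\in\mathbb R^{m_i}.
$$

Put $Y_i=(y_1,\dots,y_{i-1})\in\mathbb R^{m_i}$ and $\theta=Y_{n+1}$. For $\eta\ge0$, define the linear maps

$$
\zeta_j(\theta)=\big(y_j,\ (a_{ij}+\eta Y_i)_{i<j}\big).
$$

At $\eta=0$, each $\zeta_j$ lists distinct coordinates of $\theta$, and each coordinate appears in at most two lists. The joint covariance then has norm at most two.

By continuity, we can fix $\eta>0$ such that every $\zeta_j$ is nondegenerate and the separately whitened vectors have joint covariance of norm at most $2+\epsilon$. Pad each whitened vector to length $n^n$ with fresh independent coordinates. This gives the required bank, and $\zeta_j$ is a function of the vector at node $j$.

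Let $l<i<j$. The vector $\zeta_i$ contains $a_{ij}$, and $\zeta_j$ contains $a_{ij}+\eta Y_i$. Together they determine $Y_i$ linearly, and $Y_i$ determines $\zeta_l$ linearly. Hence there is a finite $K$ such that, for all these triples and all $\theta$,

$$
\|\zeta_l(\theta)\|_\infty\le K\max\{\|\zeta_i(\theta)\|_\infty,\|\zeta_j(\theta)\|_\infty\}.
\tag{9}
$$

**The class.** Partition the range of $\zeta_j$ into half-open grid cubes of side $h_j$. Choose $h_1\ge h_2\ge\dots\ge h_n>0$ successively, so small that:

1. Every cube of the $j$-th grid has probability at most $\epsilon$ under the law of $\zeta_j$.
2. For each $l<n$, the vector $\zeta_l$ is within $\ell_\infty$-distance $Kh_{l+1}$ of the boundary of its cube with probability at most $\epsilon/n$.

Both requirements can be met because the $\zeta_j$ have bounded densities. Call $\theta$ *good* if none of the boundary events in the second requirement occurs. Then $\theta$ is good with probability at least $1-\epsilon$.

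Let $Q_j(\theta)$ be the cube containing $\zeta_j(\theta)$, and put $s_j=(j,Q_j(\theta))$. Let $\mathcal F$ consist of the indicators of the sets

$$
E_\theta=\{(j,Q_j(\theta)):j\in[n]\},\qquad\theta\text{ good}.
$$

These are finite subsets of a countable space, so $\mathcal F$ is countable. If the realized $\theta$ is good, then $E_\theta$ contains every example, while $\mu_j(E_\theta)\le\epsilon$ for every $j$. On this event, $\Delta\ge1-\epsilon$.

**The VC dimension.** Suppose three points are shattered. They all lie in some $E_\theta$, so they have distinct indices $l<i<j$. If $E_{\theta'}$ contains the points with indices $i$ and $j$, then (9) gives

$$
\|\zeta_l(\theta)-\zeta_l(\theta')\|_\infty\le Kh_i\le Kh_{l+1}.
$$

Since $\theta$ is good, $Q_l(\theta')=Q_l(\theta)$. So $E_{\theta'}$ also contains the point with index $l$, which contradicts shattering. The VC dimension is at most two. ∎
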